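\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\newtheorem{rema}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\M}{\mathcal{M}}

\title{IDENTIFICATION AND ESTIMATION OF INTERVENTIONS FROM SHIFTED ENVIRONMENTS IN RANDOM NON-LINEAR SYSTEMS WITH FEEDBACK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider structural equations $Z=F(Z,\omega)+a$ on a known directed graph that may have cycles. The mechanism $F$ is a random non-linear function with an arbitrary law, which allows for hidden confounding and for heterogeneity of infinite dimension. Each realization is assumed to have a bounded continuous derivative, with the principal minors of $\Id-DF$ bounded below by a positive number. The shift $a$ is observed, is independent of $F$, and can take any value on a given set of nodes. We determine exactly when these environments identify the law of a scalar target $Y$ under an intervention that fixes $q$ treatments, each with a path to $Y$ avoiding the others. After placing a loop on every unshifted node, either no cycle may meet the treatments, or every cycle that meets $Y$ or a treatment must contain $Y$ and exactly one treatment. The proof gives an explicit estimator that is almost surely consistent without moment assumptions. For uniformly bounded models and suitably drawn shifts, its error is of order $n^{-1/(q+2)}$ without feedback and $n^{-1/(2q+1)}$ with feedback, the latter up to a logarithm when $q=1$. On the graph where $Y$ and each treatment affect one another directly, no estimator based on non-adaptive shifts improves on $n^{-1/(2q+1)}$.
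\end{abstract}

\section{Introduction}
Data from several environments are used to learn how a system will behave in circumstances that have not been observed. A common model for an environment is a shift added to the structural equations. For linear equations with fixed coefficients, shifts can identify the coefficients in the presence of cycles and hidden confounders \citep{backshift}, and they lead to predictors with out-of-sample guarantees \citep{anchor}. To move beyond this setting, \citet{KW23,KW24} let the coefficient matrix be random. They reduce the worst risk over a class of future shifts to a maximum of finitely many quadratic risks. This leaves two questions. Do shifted environments also tell us what happens when an equation is \textit{replaced}, as in an intervention? And can the random matrix be replaced by a random function?

Related questions have a long history in econometrics, where shifts are induced by instruments. Without feedback, an additive instrument gives a control variable, and this identifies interventions under arbitrary heterogeneity in the outcome equation \citep{NPV,IN}. With feedback, \citet{Matzkin} and \citet{BH} identify non-linear systems by a change of variables, assuming that each equation can be solved for one scalar error. Under general heterogeneity, the instrumental variables estimand is a weighted average of slopes \citep{AGI}. The closest work concerns linear equations with random coefficients. \citet{Masten} identifies the marginal laws of the slopes in two-equation systems, and shows that the joint law of all coefficients is not identified. \citet{HHM} show that counterfactual outcomes are in general not identified when the first stage has a random coefficient.

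We allow feedback, non-linearity and arbitrary heterogeneity at the same time. We assume a known graph, observed additive shifts of unbounded range, and a condition on the Jacobian that makes equilibria unique. Under these assumptions Theorem~\ref{main} decides, for every graph and every set of shifted nodes, whether the law of a scalar target under an intervention is identified. As far as we know, its positive part is new already for two equations. Consider markets whose demand and cost curves are random functions, dependent in any way. The distribution of demand at a fixed price is not identified by shifting cost alone, but it is identified if demand is shifted as well.

The idea is to weaken the feedback into the treatments by a factor $s$, and to amplify the equation of the target by $1/s$. If this preserves the gain around every cycle, the modified system can be simulated from shifted environments by a volume-preserving change of variables. As $s\to0$, the sign of the target reveals its distribution function under the intervention. The same idea gives an estimator. For uniformly bounded models with $q$ treatments its error is of order $n^{-1/(2q+1)}$, up to a logarithm when $q=1$. We prove a lower bound of this order for non-adaptive shifts on the star graph. For comparison, the rate $n^{-1/(q+2)}$ is attainable without feedback.

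Section~\ref{sec:problem} sets up the model. Section~\ref{sec:est} contains the criterion, the estimator and the lower bound, together with an example showing that the criterion does not carry over to joint laws of two targets. In section~\ref{sec:app} we apply the results to worst-risk minimization and to instruments of unknown strength. The theorems are proved in sections~\ref{sec:proof} and~\ref{sec:rates}.

\section{The problem}\label{sec:problem}
Let $G$ be a directed graph on $V=\{0,1,...,p\}$, where loops are allowed. Paths and cycles are directed and repeat no node, and a loop counts as a cycle. Walks may repeat nodes. We write $|\cdot|$ for the maximum norm and for the corresponding operator norm. For $R\subseteq V$ we regard $\R^R$ as the vectors that vanish outside $R$. For a $V\times V$ matrix $M$ we let
$$\Delta_R(M)=\det\left((\Id-M)_{RR}\right),\qquad \Delta_\emptyset(M)=1.$$

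\begin{defin}\label{mech}
A \textit{mechanism} on $G$ is a $C^1$ map $f:\R^V\to\R^V$ such that $f_i(z)$ depends only on the $z_j$ with $j\to i$, and such that for some $K\ge1$,
$$|f(0)|\le K,\qquad |Df(z)|\le K,\qquad \Delta_R(Df(z))\ge 1/K\qquad\text{for all }z\text{ and all }R\subseteq V.$$
A \textit{model} is a random mechanism $F$. We write $F\in\M_K$ if the same $K$ works almost surely, and then call the model \textit{bounded}. A model is \textit{linear} if $F(z)=Bz+\epsilon$ with $(B,\epsilon)$ random.
\end{defin}

In a general model $K$ depends on $\omega$ and need not have any moments. The components of $F$ may be dependent in any way. The condition on the minors holds for all acyclic graphs and for all contractions. It also holds for two equations without loops whose slopes have opposite signs, as with supply and demand. The linear models are of the form used by \citet{KW24}, who require only that $\Id-B$ is invertible.

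Hadamard's theorem says that a $C^1$ map of $\R^r$ into itself is a diffeomorphism if its Jacobian matrix has a uniformly bounded inverse \citep{Hadamard}. Hence, for a mechanism $f$ and $R\subseteq V$,
\begin{align}\label{had}
z\mapsto\left(z_{V\setminus R},\,z_R-f_R(z)\right)
\end{align}
is a diffeomorphism. Its inverse is Lipschitz, with a constant depending only on $K$ and $p$. Every subsystem is therefore uniquely solvable, as in the simple structural causal models of \citet{Bongers}. If we solve $z_R=f_R(z)$ for $z_R$ and substitute the result into $f_i$, where $i\notin R$, then the Schur complement formula gives
\begin{align}\label{schur}
\frac{d f_i}{d z_i}=1-\frac{\Delta_{R\cup\{i\}}(Df)}{\Delta_R(Df)}.
\end{align}
We also use the Leibniz formula in the form
\begin{align}\label{cycles}
\Delta_R(M)=\sum_{\mathcal C}(-1)^{\#\mathcal C}\prod_{(j\to i)\text{ in }\mathcal C}M_{ij},
\end{align}
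for $M$ supported on the edges of $G$. Here $\mathcal C$ runs over all collections of disjoint cycles in $R$, including the empty one.

Fix a set $S\subseteq V$ of nodes that can be shifted. The \textit{environment} with shift $a\in\R^S$ is the solution of
\begin{align}\label{sem}
Z^a=F(Z^a)+a.
\end{align}
The target is $Y^a=Z^a_0$. The treatments are $X^a=Z^a_I$, where $I\subseteq\{1,...,p\}$ has $q\ge1$ elements. For $x\in\R^I$, let $Y(x)$ be the coordinate $z_0$ of the solution of
$$z_I=x,\qquad z_{V\setminus I}=F_{V\setminus I}(z).$$
Our objective is the law of $Y(x)$, the target under the intervention that sets the treatments to $x$.

Throughout we assume that \textit{every node of $I$ has a path to $0$ that contains no other node of $I$}. This costs no generality. The nodes having a path to $0$ that avoids $I$ form a subsystem that determines $Y(x)$, and a treatment without the stated property is not an input of this subsystem. It can therefore be removed from $I$.

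\begin{defin}
Two models on $G$ are \textit{equivalent} if they give the same law of $Z^a$ for every $a\in\R^S$. A quantity is \textit{identified} in a class of models if it agrees for any two equivalent models in the class.
\end{defin}
Equivalent models also agree in every environment with a random shift in $\R^S$ that is independent of $F$.

\section{Estimation of the interventional law}\label{sec:est}
\subsection{Identification}
Let $G_S$ be the graph obtained from $G$ by placing a loop on every node outside $S$ that does not already have one. Consider the two conditions
\begin{itemize}
\item[(G1)] no cycle of $G_S$ meets $I$;
\item[(G2)] every cycle of $G_S$ that meets $I\cup\{0\}$ contains $0$ and exactly one node of $I$.
\end{itemize}
Put $U=I$ under (G1) and $U=I\cup\{0\}$ under (G2). If both hold, either choice may be made. Because of the added loops, $U\subseteq S$.

\begin{thm}\label{main}
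Fix $x\in\R^I$. The following are equivalent.
\begin{itemize}
\item[(a)] The law of $Y(x)$ is identified among all models on $G$.
\item[(b)] The mean $\E[Y(x)]$ is identified among bounded linear models on $G$.
\item[(c)] (G1) or (G2) holds.
\end{itemize}
If (c) holds, the laws of $(X^a,Y^a)$ for $a\in\R^U$ suffice. If (c) fails, consider any linear model with $\E|Y(x)|<\infty$ whose edge coefficients and noise have a joint density that is bounded away from zero on some non-empty open set. It is equivalent to a linear model with a different value of $\E[Y(x)]$.
\end{thm}

\begin{rema}
Let $Y$ be quantity and $X$ price, with $Y=F_0(X)+a_0$ and $X=F_1(Y)+a_1$. Then (G2) holds for $S=\{0,1\}$, whereas (c) fails for $S=\{1\}$. Without feedback it is enough to shift the treatment. If a treatment lies on a cycle that misses $Y$, then (c) fails even when all nodes are shifted. The simplest such cycle is a loop at the treatment, which makes its response to a shift random. This is the situation studied by \citet{HHM}.
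\end{rema}

\subsection{The estimator and its rate}
Let $\varphi$ be a bounded measurable function with compact support. As $\varphi$ varies, the numbers
$$\theta=\int\varphi(w)\,\P(Y(x)\le w)\,dw$$
determine the law of $Y(x)$. In $\M_K$ we have $|Y(x)|\le W$ for some $W=W(K,p,x)$. The choices $\varphi(w)=1\{|w|\le W\}$ and $\varphi(w)=2w1\{|w|\le W\}$ then give $\theta=W-\E[Y(x)]$ and $\theta=W^2-\E[Y(x)^2]$.

For $0<h\le 1/2$ let $k_h(u)=(2h)^{-q}1\{|u|\le h\}$ on $\R^I$. Under (G1) we use the control variable weight
$$\psi_h(a,z)=k_h(z_I-x)\int_{z_0}^\infty\varphi(w)\,dw.$$
Under (G2) we use
\begin{align}\label{psi}
\psi_h(a,z)=\frac{1\{z_0\le0\}}{h}\int_h^{2h}s\,k_h\big((1-s)z_I+sa_I-x\big)\,\varphi\big((1-s)z_0-a_0\big)\,ds.
\end{align}
The proof of Theorem~\ref{main} establishes the inversion formula
\begin{align}\label{inv}
\theta=\lim_{h\to0}\int_{\R^U}\E\left[\psi_h(a,Z^a)\right]da.
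\end{align}

Suppose that we observe $(A^{(l)},Z^{(l)})$ for $1\le l\le n$, where $Z^{(l)}=F^{(l)}(Z^{(l)})+A^{(l)}$ and the $F^{(l)}$ are independent copies of $F$. We call the shifts \textit{non-adaptive} if they are jointly independent of all the $F^{(l)}$. For non-adaptive i.i.d.\ shifts with a known density $\pi$ on $\R^U$, let
$$\hat\theta_n=\frac1n\sum_{l=1}^n\frac{\psi_h(A^{(l)},Z^{(l)})}{\pi(A^{(l)})}1\{|A^{(l)}|\le h^{-2}\}.$$
Dividing a sign indicator by the density of an additive regressor is familiar from \citet{Lewbel}. The new ingredient is the rescaling by $s$ in \eqref{psi}, which removes the feedback.

\begin{thm}\label{upper}
Assume (G1) or (G2).
\begin{itemize}
\item[(i)] Suppose $\pi(a)\ge c(1+|a|)^{-\alpha}$ for some $c,\alpha>0$. If $h=h_n\to0$ and $nh^{q+2\alpha}/\log n\to\infty$, then $\hat\theta_n\to\theta$ a.s.\ in every model.
\item[(ii)] Let $C_0$ be large enough in terms of $K,p,x,\varphi$. Under (G1), take $\pi$ uniform on $\{|a|\le C_0\}$ and $h=n^{-1/(q+2)}$. Under (G2), take
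$$\pi(a)\propto\frac{1\{|a|\le C_0/h\}}{1+|a_I|},\qquad h=\begin{cases}n^{-1/(2q+1)},&q\ge2,\\ (n^{-1}\log n)^{1/3},&q=1.\end{cases}$$
Then $\sup_{F\in\M_K}\E[(\hat\theta_n-\theta)^2]=O(h^2)$.
\end{itemize}
\end{thm}

For $q\ge2$ the rate under feedback is slower than the usual one for Lipschitz functions of $q$ variables. The next theorem shows that this loss cannot be avoided in general.

\begin{thm}\label{lower}
Let $G$ be the star, with $I=\{1,...,q\}$, $V=S=I\cup\{0\}$ and edges $0\to i$ and $i\to0$ for $i\in I$. Let $K\ge2$. There is $c=c(q)>0$ such that for all large $n$, all non-adaptive shifts (deterministic or random, of any size) and every estimator $\hat m$,
$$\sup_{F\in\M_K}\E\left[\left(\hat m-\E[Y(x)]\right)^2\right]\ge c\,n^{-2/(2q+1)}.$$
\end{thm}

\subsubsection{Algorithm for estimating the interventional mean}
Under (G2), in a bounded model, the estimator of $\E[Y(x)]$ is computed as follows for large $n$.
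\begin{itemize}
\item Draw the shifts from the density in Theorem~\ref{upper}(ii).
\item For each observation with $Y\le0$, find the interval $[s_-,s_+]$ of those $s\in[h,2h]$ for which $|(1-s)X+sA_I-x|\le h$ and $|(1-s)Y-A_0|\le W$.
\item Give this observation the weight $(s_+^2-s_-^2)/((2h)^{q+1}\pi(A))$. The weight is zero if $Y>0$ or the interval is empty.
\item Return $W$ minus the average of the $n$ weights.
\end{itemize}

\subsection{Two targets}
By Theorem~\ref{main}, non-linearity creates no new obstruction for a scalar target. For joint laws it does.

\begin{prop}\label{two}
Let $G$ have the nodes $X_1,X_2,Y_1,Y_2$, all shifted, and the edges $X_j\to Y_j$ and $Y_k\to X_j$ for $j,k\in\{1,2\}$. Fix an intervention $x\in\R^2$ on $(X_1,X_2)$. The laws of $Y_1(x)$ and $Y_2(x)$ are identified among all models. Their joint law is identified among linear models with a.s.\ non-zero edge coefficients, but not among all models.
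\end{prop}
\begin{proof}
For the target $Y_j$ and the treatment $X_j$, condition (G2) holds. This gives the first claim.

In a linear model write $Y=\beta X+\epsilon$ and $X=QY+\xi$, with $\beta$ diagonal, and let $T=(\Id-\beta Q)^{-1}$. Let $s$ be an invertible diagonal matrix. By Lemma~\ref{rescale} below, the environments determine the law of the solution of
$$X=s(QY+\xi)+x,\qquad Y=s^{-1}(\beta X+\epsilon-w)$$
for almost every $(x,w)$, and by continuity for every $(x,w)$. This solution has $Y=T(\beta\xi+s^{-1}(Y(x)-w))$. Replace $s$ by $\delta s$, multiply by $\delta$ and let $\delta\to0$. We obtain the law of $\sum_jT_{1j}(Y_j(x)-w_j)/s_j$ for all $s$ and $w$. By the Cram\'er--Wold theorem this determines the law of $(T_{11},T_{12},T_{11}Y_1(x),T_{12}Y_2(x))$. Since $T_{11}T_{12}\ne0$ a.s., the second claim follows.

For the last claim, consider the mechanisms $X=Qy$ and $Y_j=H_j(x_j)=\epsilon_j+\cos(x_j+\vartheta_j)$, where $|Q|\le1/4$ and $\vartheta\in[0,2\pi]^2$. Take a non-zero $\chi\in C_c^\infty((0,1/8)^2)$. Take also a smooth probability density $\nu$ on $2\times2$ matrices that depends only on the Frobenius norm and is supported in $\{|M|\le1/8\}$. Define an integrable function $m$ by
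$$\int e^{iu\cdot\epsilon}m(\epsilon,Q)\,d\epsilon=\chi(u)\nu(\diag(u)-Q),$$
and let $\mu$ be the complex measure on $(\epsilon,\vartheta,Q)$ with density $e^{-i\vartheta_1-i\vartheta_2}m(\epsilon,Q)$. We have
$$\int_0^{2\pi}e^{iu_j\cos(x_j+\vartheta_j)-i\vartheta_j}d\vartheta_j=e^{ix_j}\,2\pi iJ_1(u_j),$$
where the Bessel function $J_1$ has no zero in $(0,1/8)$. Hence $\int e^{iu\cdot H(x)}d\mu\ne0$ when $\chi(u)\ne0$.

Differentiating the last display in $x_j$ shows that inserting the factor $H_j'(x_j)$ multiplies the integral by $1/u_j$. For all $x,y,u,v$, the integral
$$\int\det\left(\Id-\diag(H'(x))Q\right)e^{iu\cdot H(x)+iv\cdot Qy}\,d\mu$$
is therefore a multiple of $\int\det(M)\nu(M)e^{-iv\cdot My}dM$. This vanishes, since multiplying $M$ on the left by a reflection that fixes $v$ changes its sign. So for every $z$, the image of $\Delta_V(DF(z))\mu$ under $F\mapsto F(z)$ is zero. For continuous $k$ with compact support, the substitution $a=z-F(z)$ now gives
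$$\iint k(Z^a,Z^a-a)\,da\,d\mu=\iint k(z,F(z))\Delta_V(DF(z))\,d\mu\,dz=0.$$
By continuity in $a$, the image of $\mu$ under $Z^a$ is zero for every $a$. In particular $\mu$ has total mass zero. The real or the imaginary part of $\mu$ has a non-zero image under $H(x)$. Its normalized positive and negative parts are equivalent models with different laws of $(Y_1(x),Y_2(x))$.
\end{proof}
We do not know a complete criterion for several targets.

\section{Applications to worst risk and instruments}\label{sec:app}
Given interventions $x_1,...,x_k\in\R^I$ and a row vector $\beta$, let $R_u(\beta)=\E[(Y(x_u)-\beta x_u)^2]$. Then
$$\mathcal B=\arg\min_\beta\bigvee_{u=1}^kR_u(\beta)$$
is a quadratic minimax in the sense of \citet{KW24}, but over environments from which we have no samples.

\begin{prop}
Among bounded models, $\mathcal B$ is identified for all choices of $x_1,...,x_k$ if and only if (G1) or (G2) holds. In that case, on any fixed compact set of $\beta$, the plug-in minimizer has expected excess worst risk $O(h)$, uniformly over $\M_K$, with $h$ and the shifts as in Theorem~\ref{upper}(ii).
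\end{prop}
\begin{proof}
The risks are determined by the first two moments of the $Y(x_u)$. Theorem~\ref{upper}(ii) estimates all of these from one sample, with expected error $O(h)$. The risks are then estimated with this error uniformly on compact sets, and the excess worst risk is at most twice the uniform error. Conversely, for $k=1$ and $x_1\ne0$ we have $\mathcal B=\{\beta:\beta x_1=\E[Y(x_1)]\}$, and Theorem~\ref{main} applies.
\end{proof}

In applications one often observes an instrument $w_i$ rather than the shift. Suppose that $a_i=g_i(w_i)$, where $g_i$ is an unknown, non-random, increasing diffeomorphism of $\R$ with $g_i(0)=0$. Two explanations of the same data then differ by the maps $\kappa_i=\tilde g_i\circ g_i^{-1}$. For bounded models, identification survives.

\begin{prop}
Assume (G1) or (G2). Let $F$ and $\tilde F$ be bounded models on $G$, and let $\kappa_i$, $i\in U$, be increasing diffeomorphisms of $\R$ that fix $0$. Suppose that $Z^a$ and $\tilde Z^{\kappa(a)}$ have the same law for all $a\in\R^U$. Then every $\kappa_i$ is the identity, and the two models give the same law of $Y(x)$.
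\end{prop}
\begin{proof}
By \eqref{sem} and Cramer's rule,
$$t_i(a):=\partial_{a_i}\E[Z_i^a]=\E\left[\frac{\Delta_{V\setminus\{i\}}(DF(Z^a))}{\Delta_V(DF(Z^a))}\right],$$
which lies between two positive constants. The chain rule gives $\tilde t_i(\kappa(a))=t_i(a)/\kappa_i'(a_i)$. Under (G1), \eqref{cycles} gives $t_i=\tilde t_i=1$ for $i\in I$, so $\kappa_i'=1$.

Under (G2), \eqref{cycles} gives $\Delta_V-\Delta_{V\setminus\{0\}}=\sum_{i\in I}(\Delta_V-\Delta_{V\setminus\{i\}})$. Thus $t_0-1=\sum_{i\in I}(t_i-1)$ in both models. Subtracting, and writing $d_i=1-1/\kappa_i'$, we get
$$t_0(a)d_0(a_0)=\sum_{i\in I}t_i(a)d_i(a_i).$$
It suffices to show that $\inf|d_i|=0$ for each $i\in U$. Indeed, we can then fix any one coordinate of $a$ and make all the other terms arbitrarily small.

Let $\bar F:\R^U\to\R^U$ be obtained from $F_U$ by solving the equations outside $U$. No cycle meets $U$ in exactly one node, so by \eqref{schur} and \eqref{cycles}, $\bar F_i$ does not depend on $z_i$. The same holds for $\tilde F$. For large $r$, choose $a$ in the support of the random vector $re_i-\bar F(re_i)$. Then $a_i=r+O(1)$, and $|Z_U^a-re_i|\le1$ with positive probability. The last statement also holds for $\tilde Z_U^{\kappa(a)}$, so the $i$-th equation of the second model gives $\kappa_i(a_i)=r+O(1)$. Hence $\kappa_i(a_i)/a_i\to1$ as $r\to\infty$, and the mean value theorem gives $\inf|d_i|=0$. The claim about $Y(x)$ follows from Theorem~\ref{main}.
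\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:proof}
The first three lemmas give sufficiency. They concern a single mechanism $f$, for which we keep the notation $Z^a,X^a,Y^a,Y(x)$. Constants $C$ depend only on $K,p,x,\varphi$.

\begin{lemma}\label{rescale}
Let $U\subseteq V$ be any set. Let $\tau$ be a diagonal matrix such that $\tau_i=1$ for $i\notin U$ and $\prod_{i\in\Gamma}\tau_i=1$ for every cycle $\Gamma$ of $G$. Then $\tau f$ is a mechanism, and
$$a\mapsto b=Z^a-\tau(Z^a-a)$$
is a volume-preserving diffeomorphism of $\R^U$. Moreover, $Z^a$ is the solution of $z=\tau f(z)+b$.
\end{lemma}
\begin{proof}
By \eqref{cycles}, $\Delta_R(\tau Df)=\Delta_R(Df)$ for all $R$, so $\tau f$ is a mechanism. Since $Z^a-a=f(Z^a)$, the map in question is the restriction of $(\mathrm{id}-\tau f)\circ(\mathrm{id}-f)^{-1}$. This is a diffeomorphism of $\R^V$ with Jacobian determinant one, and it leaves the coordinates outside $U$ unchanged. Its Jacobian matrix is thus block triangular with an identity block. It therefore restricts to a diffeomorphism of $\R^U$ with determinant one.
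\end{proof}
The point is that $b$ is a known function of the observables $(a,Z^a)$, although $f$ is unknown.

\begin{lemma}\label{sign}
Assume (G2). For $0<s\le1$ and $a\in\R^U$ put
$$\tilde X=(1-s)X^a+sa_I,\qquad \tilde Y=(1-s)Y^a-a_0.$$
There are functions $H_s:\R^I\to\R$ such that
\begin{itemize}
\item[(i)] $|H_s(u)-Y(u)|\le Cs(1+|u|)$ for all $u\in\R^I$;
\item[(ii)] $Y^a\le0$ if and only if $H_s(\tilde X)\le\tilde Y$;
\item[(iii)] $|a|\le C(1+|\tilde X|+|\tilde Y|)/s$;
\item[(iv)] $a\mapsto(\tilde X,\tilde Y)$ is a diffeomorphism that multiplies volumes by $s$.
\end{itemize}
\end{lemma}
\begin{proof}
For $s\in[0,1]$, let $f^s$ be $f$ with the components in $I$ multiplied by $s$. A collection of disjoint cycles contains exactly one node of $I$ if it covers $0$, and none otherwise. So by \eqref{cycles},
\begin{align}\label{interp}
\Delta_R(Df^s)=(1-s)\Delta_{R\setminus\{0\}}(Df)+s\Delta_R(Df).
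\end{align}
Hence $f^s$ is a mechanism with the same constant $K$. By \eqref{had}, the system
$$z_0=y,\qquad z_I=u+sf_I(z),\qquad z_{V\setminus U}=f_{V\setminus U}(z)$$
has a unique solution $\zeta_s(u,y)$. It is Lipschitz in $(u,y)$ and satisfies $|\zeta_s(u,y)|\le C(1+|u|+|y|)$, uniformly in $s$. Define $H_s(u)=f_0(\zeta_s(u,0))$. Applying \eqref{schur} to $f^s$, with the constant $u$ added to the equations in $I$, and using \eqref{interp}, we find
\begin{align}\label{der}
\partial_yf_0(\zeta_s(u,y))=s(1-J),\qquad J=\frac{\Delta_V(Df)}{\Delta_{V\setminus\{0\}}(Df)}\in[1/C,C].
\end{align}

For $s=0$ this says that $f_0(\zeta_0(u,y))$ does not depend on $y$. Hence $Y(u)=f_0(\zeta_0(u,Y(u)))=H_0(u)$. Since $\zeta_s(u,0)=\zeta_0(u+sf_I(\zeta_s(u,0)),0)$, we obtain (i).

For $s>0$, \eqref{sem} gives $\tilde X=X^a-sf_I(Z^a)$ and $\tilde Y=f_0(Z^a)-sY^a$. In particular $Z^a=\zeta_s(\tilde X,Y^a)$. The function $y\mapsto f_0(\zeta_s(\tilde X,y))-sy$ thus equals $H_s(\tilde X)$ at $0$ and $\tilde Y$ at $Y^a$. By \eqref{der} its derivative is $-sJ$, so
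$$H_s(\tilde X)-\tilde Y=s\bar JY^a\qquad\text{for some }\bar J\in[1/C,C].$$
This proves (ii), and shows that $|Y^a|\le C(1+|\tilde X|+|\tilde Y|)/s$. The bound on $\zeta_s$ and the identity $a=Z^a-f(Z^a)$ now give (iii).

Finally, apply Lemma~\ref{rescale} with $\tau_i=s$ for $i\in I$ and $\tau_0=1/s$. By (G2) all the products over cycles equal one. We get $b_I=\tilde X$ and $b_0=-\tilde Y/s$, which proves (iv).
\end{proof}

\begin{lemma}\label{kernel}
Under (G1) or (G2),
$$\int_{\R^U}|\psi_h(a,Z^a)|\,da\le\int|\varphi|,\qquad \left|\int_{\R^U}\psi_h(a,Z^a)\,da-\int_{Y(x)}^\infty\varphi\right|\le Ch.$$
Moreover, $\psi_h(a,Z^a)\ne0$ implies $|a|\le C$ under (G1), and $|a|\le C/h$ under (G2).
\end{lemma}
\begin{proof}
Under (G1), apply Lemma~\ref{rescale} with $\tau_i=0$ for $i\in I$. Then $a\mapsto X^a$ preserves volume, and $Z^a$ is the solution under the intervention $X^a$. So
$$\int\psi_h(a,Z^a)\,da=\int k_h(u-x)\int_{Y(u)}^\infty\varphi(w)\,dw\,du.$$
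By \eqref{had}, $Y(\cdot)$ is Lipschitz, and $Z^a$ and $a$ are bounded when $|X^a-x|\le h$. The claims follow.

Under (G2), Lemma~\ref{sign}(ii) and (iv) give
$$\int\psi_h(a,Z^a)\,da=\frac1h\int_h^{2h}\int k_h(u-x)\int_{H_s(u)}^\infty\varphi(w)\,dw\,du\,ds.$$
The same calculation with $|\varphi|$ gives the first bound. By Lemma~\ref{sign}(i), $|H_s(u)-Y(x)|\le Ch$ in the range of integration, which gives the second. The bound on $a$ is Lemma~\ref{sign}(iii).
\end{proof}

The next two lemmas give necessity. We work with linear mechanisms $z\mapsto Bz+\epsilon$ on $G_S$. They are parametrized by the open set $\Omega$ of edge coefficients and noise values for which all $\Delta_R(B)$ are positive. Denote
\begin{itemize}
\item $\Delta=\Delta_V(B)$ and $T=(\Id-B)^{-1}$;
\item $\tilde T$, the inverse of $(\Id-B)_{V\setminus I,V\setminus I}$ extended by zeros to a $V\times V$ matrix;
\item $g_i=\tilde T_{0i}$ and $N=T-\tilde T$.
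\end{itemize}
For small $B$, give each walk the product of its edge coefficients as weight. Then $g_i$ is the total weight of the walks from $i$ to $0$ that avoid $I$, and $N_{ji}$ is that of the walks from $i$ to $j$ that meet $I$. Walks of length zero are included. A \textit{fork} is a pair of edges $j\to i$ and $j\to l$ with $i\ne l$. To a fork we associate the rational function
$$\Lambda(B)=g_lN_{ji}-g_iN_{jl}.$$

\begin{lemma}\label{invisible}
For every fork and every $\chi\in C_c^\infty(\Omega)$, there is a smooth function $\mu$, vanishing outside the support of $\chi$, such that
$$\int u(Z^a)\,\mu\,dB\,d\epsilon=0\qquad\text{and}\qquad\int Y(x)\,\mu\,dB\,d\epsilon=\int\frac{\chi\Lambda}{\Delta}\,dB\,d\epsilon$$
for all $a\in\R^V$ and all bounded measurable $u$.
\end{lemma}
\begin{proof}
Let $\mathcal D=\partial_{B_{ij}}\partial_{\epsilon_l}-\partial_{B_{lj}}\partial_{\epsilon_i}$, which is the ultrahyperbolic operator of \citet{John}, and put $\mu=\mathcal D\chi/\Delta$. The substitution $\epsilon=z-Bz-a$ turns the first integral into
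$$\int u(z)\int(\mathcal D\chi)(B,z-Bz-a)\,dB\,dz.$$
The total derivative of $\chi_{\epsilon_l}(B,z-Bz-a)$ with respect to $B_{ij}$ is $\chi_{B_{ij}\epsilon_l}-z_j\chi_{\epsilon_i\epsilon_l}$, and it integrates to zero over $B$. The same holds with $i$ and $l$ interchanged. Subtracting, we see that the inner integral vanishes.

By integration by parts, the second integral equals $\int\chi\,\mathcal D(Y(x)/\Delta)$. We have
$$\partial_{\epsilon_l}Y(x)=g_l,\qquad\partial_{B_{ij}}g_l=g_i\tilde T_{jl},\qquad\partial_{B_{ij}}\Delta^{-1}=T_{ji}/\Delta.$$
Therefore $\Delta\,\mathcal D(Y(x)/\Delta)=g_i\tilde T_{jl}+g_lT_{ji}-g_l\tilde T_{ji}-g_iT_{jl}=\Lambda$.
\end{proof}

\begin{lemma}\label{fork}
If both (G1) and (G2) fail, then $G_S$ has a fork for which $\Lambda$ is not identically zero.
\end{lemma}
\begin{proof}
In each of three cases we choose a subgraph, give its edges small positive coefficients and set all other coefficients to zero. We then find a fork with $g_lN_{ji}>0$ and $g_iN_{jl}=0$.

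\textit{Case 1: some cycle $\Gamma$ meets $I$ and misses $0$.} Take a path $P$ from a node of $\Gamma\cap I$ to $0$ that contains no other node of $I$. Let $j$ be the last node of $P$ on $\Gamma$. Let $i$ and $l$ be its successors on $\Gamma$ and on $P$, respectively. Keep $\Gamma$ and the part of $P$ from $j$ onwards. Then $g_l>0$, and going around $\Gamma$ shows that $N_{ji}>0$. There is no walk from $l$ to $j$, so $N_{jl}=0$.

If Case 1 does not occur, every cycle that meets $I$ contains $0$. There is such a cycle, since (G1) fails. Since (G2) fails, one of the following two cases occurs.

\textit{Case 2: some cycle $\Gamma$ contains $0$ and misses $I$.} Take a cycle through $0$ and some $k\in I$. Follow it from $k$ in both directions until it first meets $\Gamma$. This gives a walk $P$ from a node $j$ of $\Gamma$ to a node of $\Gamma$, whose interior lies outside $\Gamma$ and contains $k$. Keep $\Gamma$ and $P$. Let $i$ and $l$ be the successors of $j$ on $P$ and on $\Gamma$, respectively. Then $g_l>0$ and $N_{ji}>0$. Every walk from $i$ to $0$ passes through $k$, so $g_i=0$.

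\textit{Case 3: some cycle $\Gamma$ contains $0$ and at least two nodes of $I$.} List its nodes in order as $v_1,...,v_m=0$, and let $v_r$ be the last one in $I$. Take a path to $0$ from another node of $\Gamma\cap I$ that contains no further node of $I$. This path avoids $v_r$. It therefore has a subpath $P$ from some $j=v_t$ with $t<r$ to some $v_{t'}$ with $t'>r$, with no interior node on $\Gamma$ or in $I$. Keep $\Gamma$ and $P$. Let $i=v_{t+1}$, and let $l$ be the successor of $j$ on $P$. Then $l\ne i$, $g_l>0$ and $N_{ji}>0$. Every walk from $i$ to $0$ passes through $v_r$, so $g_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that (c) holds, and apply Lemma~\ref{kernel} to each realization of $F$. The integral $\int\psi_h(a,Z^a)da$ converges to $\int_{Y(x)}^\infty\varphi$, and $\int|\psi_h(a,Z^a)|da$ is bounded by the constant $\int|\varphi|$. Fubini's theorem and dominated convergence give \eqref{inv}. Its right-hand side involves only the laws of $(X^a,Y^a)$ for $a\in\R^U$. This proves (a), which clearly implies (b).

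Suppose that (c) fails. Let $P$ be the law of $(B,\epsilon)$ in a linear model on $G$ as in the last claim of the theorem. Let $\mathcal O$ be a non-empty open set of linear mechanisms on which its density is bounded away from zero.

We map a linear mechanism on $G_S$ to one on $G$ as follows. For each added loop, at a node $v$ say, delete $B_{vv}$ and divide the rest of row $v$, as well as $\epsilon_v$, by $1-B_{vv}$. This keeps all principal minors positive. It does not change $Y(x)$, and since $v\notin S$, it does not change $Z^a$ for $a\in\R^S$.

The preimage of $\mathcal O$ under this map is a non-empty open subset of $\Omega$. The rational function $\Lambda$ of Lemma~\ref{fork} is non-zero on a dense set. So we can choose a non-zero $\chi\ge0$ in $C_c^\infty(\Omega)$, supported in a part of this preimage where $\Lambda$ has a strict constant sign. Let $\mu'$ be the image of the signed measure $\mu\,dB\,d\epsilon$ from Lemma~\ref{invisible}. Our map becomes a diffeomorphism if the deleted coefficients are retained as extra coordinates. Hence $\mu'$ has a bounded density with compact support in $\mathcal O$. Taking $u=1$ in Lemma~\ref{invisible} shows that its total mass is zero.

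For small $t>0$, the measure $P+t\mu'$ is therefore the law of a linear model on $G$. By Lemma~\ref{invisible} it is equivalent to $P$ and has a different value of $\E[Y(x)]$. If $P$ is uniform on a small cube around the origin, then both models are bounded. So (b) fails.
\end{proof}

\section{Proofs of Theorems \ref{upper} and \ref{lower}}\label{sec:rates}
\begin{proof}[Proof of Theorem \ref{upper}]
We first bound $\psi_h$, with constants that depend only on $q,x,\varphi$. Under (G1), $|\psi_h|\le Ch^{-q}$. Under (G2), put $g=z_I-a_I$. The kernel in \eqref{psi} vanishes unless $|a_I+(1-s)g-x|\le h$. This inequality implies $|a_I|\le|x|+1+|g|$, and it holds on a set of $s\in[h,2h]$ of length at most $\min(h,2h/|g|)$. Hence
\begin{align}\label{sup}
|\psi_h(a,z)|\le\frac{Ch^{1-q}}{1+|a_I|}.
\end{align}
Suppose that the summands of $\hat\theta_n$ are bounded in absolute value by $b$. By Lemma~\ref{kernel} their expected absolute value is at most $\int|\varphi|$, so their variance is at most $b\int|\varphi|$.

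In (i) we may take $b=Ch^{-q-2\alpha}$. Bernstein's inequality and the Borel--Cantelli lemma give $\hat\theta_n-\E[\hat\theta_n]\to0$ a.s. Moreover,
$$\E[\hat\theta_n]=\E\int_{|a|\le h^{-2}}\psi_h(a,Z^a)\,da.$$
By Lemma~\ref{kernel}, for each realization of $F$ the truncation has no effect once $h$ is small. Dominated convergence gives $\E[\hat\theta_n]\to\theta$.

In (ii) the constants of Lemma~\ref{kernel} are uniform over $\M_K$. For large $C_0$ and $n$, neither the support of $\pi$ nor the truncation removes any part of the integral, so the bias is $O(h)$. Under (G1) we have $b=O(h^{-q})$. Under (G2), the normalizing integral of $\pi$ is $O(h^{-q})$ for $q\ge2$ and $O(h^{-1}\log(1/h))$ for $q=1$. By \eqref{sup} we get $b=O(h^{1-2q})$ and $b=O(h^{-1}\log(1/h))$, respectively. In each case $b/n=O(h^2)$.
\end{proof}

For the lower bound we perturb the equation of the target in a thin tube that points in the direction of the feedback. Small variations in the feedback slope mask the perturbation until the target is shifted by about $1/h$. A non-adaptive shift of that size rarely brings the treatments into the tube, because the feedback slope is unknown.

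\begin{proof}[Proof of Theorem \ref{lower}]
The functions $F_0$ constructed below are bounded by $1$, and translating their argument only translates $X$ and $a_I$. So we may take the intervention at the origin, and use $x$ as a variable. Constants depend only on $q$. Let $h=n^{-1/(2q+1)}$, and assume first that $q\ge2$.

\textit{The perturbation.} For $\gamma\in[1/4,1/2]^q$, define a linear map $\Pi$ of $\R^q$ by
$$(\Pi x)_1=x_1,\qquad(\Pi x)_j=(x_j-\gamma_jx_1/\gamma_1)/h\quad(j\ge2).$$
Then $\Pi(\gamma+mhe_2)=\gamma_1e_1+me_2$ for every $m$. The tube $\{|\Pi x|\le1\}$ has volume $2^qh^{q-1}$ and lies in $\{|x|\le3\}$.

Fix $b(v,w)\in C_c^\infty((-1,1)^q\times(-1,1))$ with $\int\partial_{v_2}^qb(0,w)dw\ne0$, and let $L=\partial_w+\gamma_1\partial_{v_1}$. Since Vandermonde matrices are invertible, there are unique functions $b_0,...,b_q$ such that
$$\sum_{m=0}^qm^rb_m=(-L)^r\partial_{v_2}^{q-r}b,\qquad0\le r\le q,$$
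where $0^0=1$. They are supported in the support of $b$, and their derivatives are bounded uniformly in $\gamma$. The functions $d_m=(L+m\partial_{v_2})b_m$ then satisfy
\begin{align}\label{moments}
\sum_{m=0}^qm^rd_m=0,\qquad0\le r<q.
\end{align}

\textit{The models.} Fix a non-zero $\chi\ge0$ in $C_c^\infty((-1,1)^q)$. Let $m$, $\xi$ and $\epsilon$ be independent and uniform on $\{0,...,q\}$, $[-1,1]^q$ and $[-1,1]$. Put
$$F_I(z)=\xi+(\gamma+mhe_2)z_0,\qquad F_0(z)=H(z_I),$$
where $H(x)$ is the solution $w$ of
\begin{align}\label{implicit}
w+\delta h\,\chi(\xi)\,b_m(\Pi x,w)=\epsilon.
\end{align}
Take $\delta>0$ to be a small constant. The left-hand side is then increasing in $w$, and it equals $w$ when $|w|\ge1$. So $H$ is smooth and $|H|\le1$. Since $h|\Pi|\le C$, we also have $|DH|\le C\delta$. Every principal minor has the form $1-\sum_i\partial_iH\cdot(\gamma+mhe_2)_i$, with the sum over a subset of $I$. The model therefore lies in $\M_2$ for large $n$. We compare it with the model with $\delta=0$ and the same $\gamma$, in which $\E[Y(0)]=0$.

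Given $(m,\xi)$, the distribution function of $H(0)$ on $[-1,1]$ is $(1+w+\delta h\chi(\xi)b_m(0,w))/2$. Since $\sum_mb_m=\partial_{v_2}^qb$, the perturbed model has
$$\E[Y(0)]=-\frac{\delta h\,\E[\chi(\xi)]}{2(q+1)}\int\partial_{v_2}^qb(0,w)\,dw.$$
The two means thus differ by $c'h$, where $c'>0$ does not depend on $\gamma$.

\textit{The densities.} Fix a shift $a$, and write
$$w=y-a_0,\qquad\xi_m=x-a_I-\gamma y-mhye_2.$$
Given $m$, the point $(x,y)=(X^a,Y^a)$ determines $\xi=\xi_m$, and then $\epsilon$ through \eqref{implicit}. The map $(x,y)\mapsto(\xi,y)$ has determinant one. At fixed $\xi$ we have $\partial\epsilon/\partial y=1+\delta h\chi(\xi)d_m(\Pi x,w)$. Hence $(X^a,Y^a)$ has the density
$$p_\delta(x,y)=\frac{1\{|w|\le1\}}{2^{q+1}(q+1)}\sum_{m=0}^q\Big(1\{|\xi_m|\le1\}+\delta h\,\chi(\xi_m)\,d_m(\Pi x,w)\Big).$$
Expand $\chi(\xi_m)=\chi(\xi_0-mhye_2)$ in powers of $hy$. By \eqref{moments} the terms of order less than $q$ cancel, so
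$$|p_\delta-p_0|\le Ch\min(1,|hy|^q).$$
Where $p_\delta\ne p_0$, the point $x$ lies in the tube, $|w|\le1$, and $|\xi_m|\le1$ for some $m$. At such a point $p_0\ge1/C$, and $|a_I+\gamma y+mhye_2|\le4$ for that $m$. Therefore
$$\int\frac{(p_\delta-p_0)^2}{p_0}\le Ch^{q+1}\sum_{m=0}^q\int_{a_0-1}^{a_0+1}\min(1,|hy|^{2q})\,1\{|a_I+\gamma y+mhye_2|\le4\}\,dy.$$
For fixed $a,y,m$, the set of $\gamma$ in the indicator has volume at most $C|y|^{-q}$. Moreover, $\min(1,|hy|^{2q})|y|^{-q}\le h^q$. The average of the left-hand side over $\gamma$ is thus at most $Ch^{2q+1}=C/n$, for every $a$.

\textit{Conclusion.} The Kullback--Leibler divergence is at most the $\chi^2$-divergence just bounded. Given the shifts, the observations are independent, and the law of the shifts does not depend on the model. Hence the divergence between the laws of the two samples, averaged over $\gamma$, is at most $C$. Fix a $\gamma$ for which it is at most $C$. Every test between the two models then errs with probability at least $e^{-C}/4$ under one of them \citep[Theorem 2.2]{Tsybakov}. So in one of the two models $|\hat m-\E[Y(0)]|\ge c'h/2$ with at least this probability. This proves the theorem for $q\ge2$.

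For $q=1$ no masking is needed. Take $F_I=\xi$ and $\Pi x=x/h$. Use \eqref{implicit} with a single function $b$ satisfying $\int b(0,w)dw\ne0$ in place of the $b_m$. The means again differ by $c'h$. The densities differ by $O(h)$ on a set of area $O(h)$ on which $p_0=1/4$, and agree elsewhere. The $\chi^2$-divergence is thus $O(h^3)=O(1/n)$ for every shift, and we conclude as before.
\end{proof}

\end{document}
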